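# Cooperative Security Against Interdependent Risks: Short Proofs of Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Firms that can pass risks to their partners save money by securing themselves jointly, provided they can agree on how to split the bill. Gopalakrishnan and Sankaranarayanan showed that, under private information and with nonnegative costs, the resulting cost sharing game is convex and therefore has a stable allocation. We prove this theorem in full by a short count of arcs, an instance of the classical union and intersection argument. We then treat their *agreeable allocation* without using convexity at all. One inequality about payments between partners shows that, when this allocation exists, it lies in the core, has a closed form computable in polynomial time, is an average of marginal cost vectors, and charges null players nothing. The two remaining properties claimed for it are symmetry and bilateral implementability on a neighborhood of the cost parameters. We prove both under an explicit nondegeneracy condition, and we show with two firms that both can fail without it.

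## 1 Introduction and Related Literature

A food manufacturer worried about a contaminated ingredient can test every delivery, or it can help pay for its supplier to remove the contamination. A retailer whose computer systems are linked to a vendor's has a similar choice. Removing a risk at its source protects all partners at once, but someone has to pay for it. Cooperation will last only if no group of firms would do better on its own.

Gopalakrishnan and Sankaranarayanan (2023), henceforth GS, model this situation as a cooperative game on a network. Their central stability result, Theorem 4.3, says that under private information the game is convex, so that its core is nonempty. On this they build Theorem 5.2, which concerns a particular way of sharing costs, the agreeable allocation.¹

Their proof of convexity first shows that the set of secured firms grows with the coalition. It then sorts the firms into seven classes and compares marginal costs case by case. The stability of the agreeable allocation is deduced from convexity and from Shapley's description of the core of a convex game.

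In this paper, we give independent and self-contained proofs of the two results. For convexity, we write the cost of a security plan as an additive term minus the weight of the arcs inside the secured set. Passing from two sets to their union and intersection loses no arc, and convexity follows. For the agreeable allocation, we observe that a coalition has no reason to leave if no link payment exceeds the cost of protecting that link and no member's total charge exceeds its penalty. This single observation replaces the monotonicity result, the convexity theorem and Shapley's theorem.

The convexity theorem is obtained at full strength. Theorem 5.2 of GS cannot be, because two of its six assertions fail on some instances under the definitions given there. We exhibit such instances and prove the two assertions for all nondegenerate ones. The other four assertions and the closed form hold whenever the allocation exists, with marginality understood as in the proof of GS.

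¹ Result numbers refer to the arXiv version of GS, and so do our corrections.

### 1.1 Overview of Related Literature

We draw on three bodies of work.

**Interdependent Security.** The subject goes back to Kunreuther and Heal (2003). The model studied here, the agreeable allocation and its closed form are all due to GS. Theirs are the only earlier proofs for this game that we know of.

**Submodular Functions.** It is classical that minimizing out some of the variables of a submodular function preserves submodularity (Topkis 1978, Lovász 1983; see also Bach 2010, §5). Together with the submodularity of cuts and the minimum cut formula of GS, this fact already implies convexity. Our proof uses the same union and intersection step, applied directly and without an auxiliary network, and we claim no new technique for it. The passage from convexity to a core allocation is the greedy argument of Edmonds (1970) and Shapley (1971), which we include.

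**Cooperative Games and Network Flows.** Deng and Papadimitriou (1994) study games in which a coalition earns the weight of the edges it contains. These games are convex for nonnegative weights, and their Shapley value splits each edge equally. Both features reappear below. Our payment inequality is a form of the easy direction of the feasibility theorem for flows of Gale (1957), and certifying core membership by duality goes back at least to Owen (1975). Our contribution is to use this inequality to derive the agreeable allocation and its stability directly.

## 2 A Network Security Model

The players form a finite set $N$, with $n=|N|$, and are the nodes of a directed network $(N,A)$ without loops. The *partners* of $i$, denoted by $N(i)$, are the players joined to $i$ by an arc in either direction.

Player $i$ can remove its own risk at cost $\theta_i$, and can block the risk arriving on an arc $(j,i)$ at cost $\xi_{ji}$. If it ends up unsecured, it pays a penalty $L_i$. All parameters are nonnegative, and $\xi_{ji}=0$ when $(j,i)\notin A$. For a vector $z$ and sets $X,Y\subseteq N$, we write
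$$z(X)=\sum_{i\in X}z_i,\qquad \xi(X,Y)=\sum_{j\in X,\ i\in Y}\xi_{ji},$$
and we omit the braces around singletons in such sums.

**Security Actions.** Under private information, a coalition $S$ treats every outsider as unsecured. To secure exactly the members in $X\subseteq S$, it must remove their own risks and block every arc entering $X$ from outside $X$. This costs
$$F(X)=\theta(X)+\xi(N\setminus X,X).$$
The remaining members pay their penalties, and any further spending is wasted. The coalition-optimal security cost is therefore
$$c(S)=\min_{X\subseteq S}\ \big\{F(X)+L(S\setminus X)\big\}.\tag{1}$$

A minimizer in (1) is *optimal for $S$*. A player is *secured in $S$* if it belongs to some optimal set. Thus ties are resolved in favor of security, as in Proposition 3.1 of GS.

For $i\notin P$, the extra cost of securing $i$ in addition to $P$ is
$$m_i(P)=F(P\cup\{i\})-F(P)=\theta_i+\xi(N\setminus P,i)-\xi(i,P).\tag{2}$$
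The last expression shows that $m_i(P)$ can only decrease as $P$ grows.

## 3 Security Cost Sharing Mechanisms

An allocation $x\in\mathbb R^N$ is *stable*, or belongs to the *core*, if $x(N)=c(N)$ and $x(S)\le c(S)$ for every $S\subseteq N$. The game is *convex* if $c$ is submodular, that is, if
$$c(S\cup T)+c(S\cap T)\le c(S)+c(T)\qquad\text{for all }S,T\subseteq N.$$
The following is Theorem 4.3 of GS. All proofs appear in the electronic companion.

**Theorem 3.1.** *For every network and all nonnegative cost parameters, the function $c$ in (1) is submodular, and the core of $(N,c)$ is nonempty.*

The reason is that two overlapping coalitions can pool their plans. Their union secures every firm that either of them secured, and their intersection secures the firms that both secured. Every saving on a link survives this exchange, and new savings may appear.

## 4 Bilateral Implementability

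Suppose that every firm removes its own risk and that, on each arc $(j,i)$, firm $i$ pays firm $j$ an amount $w_{ji}$. We call $w$ a *payment schedule* if $0\le w_{ji}\le\xi_{ji}$ for all $j,i$. The resulting net *charge* to firm $i$ is
$$x_i=\theta_i+w(N,i)-w(i,N).\tag{3}$$

**Lemma 4.1.** *Let $x$ be the charges of a payment schedule. If $x_i\le L_i$ for all $i\in S$, then $x(S)\le c(S)$.*

A coalition that leaves trades its link payments for blocking costs, or its charges for penalties. Neither trade helps it.

**The Agreeable Allocation.** Following GS, put $P_0=\emptyset$ and define *layers* recursively by
$$\mathcal S_k=\{i\notin P_{k-1}: i\text{ is secured in }P_{k-1}\cup\{i\}\},\qquad P_k=P_{k-1}\cup\mathcal S_k .$$
The agreeable allocation *exists* if $P_\ell=N$ for some $\ell$. In that case, a permutation of $N$ is *agreeable* if it lists $\mathcal S_1$ first, then $\mathcal S_2$, and so on.

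The *marginal cost vector* of a permutation charges player $i$ the amount $c(B_i\cup\{i\})-c(B_i)$, where $B_i$ is the set of its predecessors. The *agreeable allocation* $x^\star$ is the average of the marginal cost vectors of all agreeable permutations.

**Fairness and Implementability.** Players $i$ and $j$ are *symmetric* if $c(S\cup\{i\})=c(S\cup\{j\})$ for all $S\subseteq N\setminus\{i,j\}$. Player $i$ is *null* if $c(S\cup\{i\})=c(S)$ for all $S$. GS do not define *marginality*. Their proof verifies that each share is a convex combination of the player's marginal costs, and we use the word in that sense.

An allocation rule is *bilaterally implementable* at an instance if, for all cost parameters in some open ball around that instance, each player's share has the form
$$\sum_{j\in N(i)}g_{ij}(\theta_i,\theta_j,L_i,L_j,\xi_{ij},\xi_{ji})$$
with differentiable functions $g_{ij}$.²

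Finally, we call an instance *nondegenerate* if
$$m_i(P_{k-1})\ne L_j\qquad\text{for all }k\ge1\text{ and all }i,j\notin P_{k-1},\text{ including }i=j.$$
For fixed $\theta$ and $\xi$, this excludes only finitely many values of each penalty.

² We read this definition as allowing a firm without partners to pay its own $\theta_i$.

**Theorem 4.2.** *Suppose that the agreeable allocation exists. Then it is the vector of charges of the payment schedule*
$$w^\star_{ji}=\begin{cases}\xi_{ji}&\text{if }j\text{ is in a later layer than }i,\\ \xi_{ji}/2&\text{if they are in the same layer,}\\ 0&\text{otherwise.}\end{cases}$$
*Explicitly, for $i\in\mathcal S_k$,*
$$x_i^\star=\theta_i+\xi(N\setminus P_k,i)-\xi(i,P_{k-1})+\tfrac12\,\xi(\mathcal S_k,i)-\tfrac12\,\xi(i,\mathcal S_k).\tag{4}$$
*Moreover:*

*(i) It belongs to the core.*

*(ii) It can be computed in polynomial time.*

*(iii) It charges symmetric players equally if they lie in the same layer. They always do so if the instance is nondegenerate, or if exchanging them preserves $\theta$, $L$ and $\xi$.*

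*(iv) It is bilaterally implementable if the instance is nondegenerate.*

*(v) It satisfies marginality.*

*(vi) It charges null players zero.*

Thus $x^\star$ can always be collected through payments between partners. Nondegeneracy enters (iv) only to keep the same schedule formula valid for nearby parameters. GS state (iii) and (iv) without qualification, but some qualification is needed.

**Proposition 4.3.** *There are two-player instances with positive parameters, in which the agreeable allocation exists, such that (a) it charges two symmetric players different amounts, and (b) it is not bilaterally implementable.*

The proof of symmetry in GS assumes that symmetric players share a layer. They need not, because the layers depend on who is secured, and the function $c$ does not record this.

## 5 Concluding Remarks

The two stability results of GS have separate elementary explanations. The game is convex because pooling two security plans loses no saving on any link. The agreeable allocation is stable because no firm pays more on a link than it would cost to block it, or more in total than its penalty.

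**Limitations.** We have treated only the private information model, and not the $\delta$-agreeable allocations of GS. Also, marginality in Theorem 4.2 is weaker than the axiom of Young (1985), under which a player's share is determined by its marginal costs alone. The example for Proposition 4.3(a) shows that the agreeable allocation violates that axiom.

## References

Bach, F. (2010). Convex analysis and optimization with submodular functions: a tutorial. arXiv:1010.4207.

Deng, X., and Papadimitriou, C. H. (1994). On the complexity of cooperative solution concepts. *Mathematics of Operations Research* 19, 257–266.

Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, Gordon and Breach, 69–87.

Gale, D. (1957). A theorem on flows in networks. *Pacific Journal of Mathematics* 7, 1073–1082.

Gopalakrishnan, S., and Sankaranarayanan, S. (2023). Cooperative security against interdependent risks. *Production and Operations Management* 32, 3504–3520. arXiv:2201.04308.

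Kunreuther, H., and Heal, G. (2003). Interdependent security. *Journal of Risk and Uncertainty* 26, 231–249.

Lovász, L. (1983). Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, Springer, 235–257.

Owen, G. (1975). On the core of linear production games. *Mathematical Programming* 9, 358–370.

Shapley, L. S. (1971). Cores of convex games. *International Journal of Game Theory* 1, 11–26.

Topkis, D. M. (1978). Minimizing a submodular function on a lattice. *Operations Research* 26, 305–321.

Young, H. P. (1985). Monotonic solutions of cooperative games. *International Journal of Game Theory* 14, 65–72.

---

# Electronic Companion

## A Proofs and Technical Results

**Proof of Theorem 3.1.** With $a_i=\theta_i-L_i+\xi(N,i)$, equation (1) reads
$$c(S)=\min_{X\subseteq S}\ \big\{L(S)+a(X)-\xi(X,X)\big\}.$$
Let $X$ and $Y$ be optimal for $S$ and $T$. Use $X\cup Y$ for $S\cup T$, and $X\cap Y$ for $S\cap T$. By additivity, the terms in $L$ and $a$ have the same total as before. An arc inside $X$ or $Y$ is inside $X\cup Y$, and an arc inside both is also inside $X\cap Y$. So the total subtracted does not decrease, and
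$$c(S\cup T)+c(S\cap T)\le c(S)+c(T).$$

For the core, number the players, write $[i]=\{1,\dots,i\}$, and put $z_i=c([i])-c([i-1])$. Then $z(N)=c(N)$. For $i\in S$, submodularity applied to $S\cap[i]$ and $[i-1]$ gives
$$z_i\le c(S\cap[i])-c(S\cap[i-1]).$$
Summed over $i\in S$, the right side telescopes to $c(S)$. Hence $z$ is in the core. $\square$

**Proof of Lemma 4.1.** Let $X$ be optimal for $S$. Payments inside $X$ cancel, so
$$x(X)=\theta(X)+w(N\setminus X,X)-w(X,N\setminus X)\le F(X).$$
Adding $x(S\setminus X)\le L(S\setminus X)$ gives $x(S)\le c(S)$. $\square$

**Proof of Theorem 4.2.** For a permutation $\pi$, consider the schedule with $w_{ji}=\xi_{ji}$ if $j$ comes after $i$, and $w_{ji}=0$ otherwise. By (2) and (3), its charges are $x_i^\pi=m_i(B_i)$. These telescope to $F(Q)$ on every initial segment $Q$ of $\pi$. Lemma 4.1 and the choice $X=Q$ in (1) therefore show that
$$\text{if }x^\pi\le L\text{ on }Q,\quad\text{then}\quad F(Q)=x^\pi(Q)\le c(Q)\le F(Q).\tag{5}$$

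Next, let $i\in\mathcal S_k$. Some set $X\cup\{i\}$ with $X\subseteq P_{k-1}$ is optimal for $P_{k-1}\cup\{i\}$. Dropping $i$ from this set cannot lower the cost, so $m_i(X)\le L_i$. Since $m_i$ is nonincreasing,
$$x_i^\pi\le L_i\quad\text{whenever }i\in\mathcal S_k\text{ and }\pi\text{ places }P_{k-1}\text{ before }i.\tag{6}$$

*Closed form, (i), (v) and (vi).* If $\pi$ is agreeable, then $x^\pi\le L$ on $N$ by (6). By (5), $x^\pi(Q)=c(Q)$ for every initial segment $Q$, including $N$. Thus $x^\pi$ is the marginal cost vector of $\pi$, and by Lemma 4.1 it is in the core.

Averaging over agreeable $\pi$ gives (i), (v) and (vi). Two players of the same layer appear in each order equally often, so the schedules average to $w^\star$. This gives (4).

*(ii).* We claim that
$$\mathcal S_k=\{i\notin P_{k-1}: m_i(P_{k-1})\le L_i\}.\tag{7}$$
Given $i\notin P_{k-1}$, take a permutation $\pi$ that begins with $\mathcal S_1,\dots,\mathcal S_{k-1},i$, so that $x_i^\pi=m_i(P_{k-1})$. If $i\in\mathcal S_k$, this number is at most $L_i$ by (6). Conversely, if it is at most $L_i$, then together with (6) we have $x^\pi\le L$ on $Q=P_{k-1}\cup\{i\}$. By (5), $Q$ is optimal for itself, so $i\in\mathcal S_k$.

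There are at most $n$ nonempty layers. Hence (7) and (4) compute $x^\star$ in $O(n(n+|A|))$ arithmetic operations.

*(iii).* Let $i$ and $j$ be symmetric, so that exchanging them preserves $c$. If they share a layer, the exchange also preserves the set of agreeable permutations, and so $x_i^\star=x_j^\star$. If the exchange preserves $\theta$, $L$ and $\xi$, it preserves every layer, so they do share one.

Now suppose that $i\in\mathcal S_k$ and that $j$ lies in a later layer. Put $P=P_{k-1}$. Some agreeable permutation places $i$ directly after $P$, and $j$ is not secured in $P\cup\{j\}$. Therefore
$$m_i(P)=c(P\cup\{i\})-c(P)=c(P\cup\{j\})-c(P)=L_j,$$
and the instance is degenerate.

*(iv).* In a nondegenerate instance, none of the finitely many comparisons in (7) is a tie. The layers are therefore constant on a ball around the instance. On that ball, the functions
$$g_{ij}=\theta_i/|N(i)|+w^\star_{ji}-w^\star_{ij},\qquad j\in N(i),$$
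are linear in $\theta_i,\xi_{ij},\xi_{ji}$, and they sum to $x_i^\star$. $\square$

**Proof of Proposition 4.3.** Let $N=\{1,2\}$ and
$$\theta_1=\theta_2=1,\qquad \xi_{21}=2,\qquad \xi_{12}=4,\qquad L_1=6,\qquad L_2=t>0.$$
Then $m_1(\emptyset)=3$, $m_2(\emptyset)=5$ and $m_2(\{1\})=-1$. By (7) and (4), for $t<5$ the layers are $\{1\},\{2\}$ and $x^\star=(3,-1)$. For $t\ge5$ there is a single layer and $x^\star=(0,2)$.

(a) At $t=3$ we have $c(\{1\})=c(\{2\})=3$ and $c(N)=2$. The players are symmetric, yet $x^\star=(3,-1)$. Every coalition has a unique optimal set here, so the rule for ties plays no part. Exchanging the names of the players leaves $c$ unchanged and turns the allocation into $(-1,3)$, so Young's axiom fails as well.

(b) At $t=5$ the allocation is discontinuous in $L_2$. It therefore cannot be a sum of differentiable functions on any ball around that instance. $\square$
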